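# SHORT PROMPTS FIND THE BEST LONG PROMPT: THE COMPLEXITY OF SELECTING AND ORDERING DEMONSTRATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The loss of a causal transformer depends on which $k$ demonstrations it sees and in what order, but the methods used to make this choice have no guarantee of approaching the best one. We determine the complexity of the problem for multi-head softmax transformers of fixed depth, with bounded weights and smooth feed-forward maps, in any dimension. The loss of every $k$-shot prompt equals the average loss of its $m$-shot subprompts up to $\tilde O(1/m)$ (Theorem 1). A linear program built from these short prompts certifies the optimum and rounds to a prompt that nearly attains it (Theorem 3). For $\varepsilon\ge k^{-1/3}$, this selects and orders $k$ out of $N$ demonstrations within $\varepsilon$ of the best choice in time $N^{\tilde O(1/\varepsilon)}$, without access to the weights. If the model has no positional encoding, ordering costs only $2^{\tilde O(1/\varepsilon)}+k\,\mathrm{poly}(1/\varepsilon)$ (Theorem 4). Both exponents are unconditionally optimal up to logarithmic factors. Short prompts are also necessary: any method that evaluates only complete orderings needs $2^{\Omega(k)}$ evaluations (Theorem 5). Under the Exponential Time Hypothesis, knowing the weights does not improve the power of $1/\varepsilon$ (Theorem 6).

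## 1 INTRODUCTION

The same demonstrations can give strong or near-chance accuracy depending on their order (Lu et al., 2022). *Sequential Stability Bounds for Order-Dependent In-Context Learning* (Anonymous, 2026), cited below as SSB, traces the effect to the causal mask. It derives a slot-dependent stability bound for linear attention and finds the order that minimizes the bound. This does not find a good order for the loss itself. The greedy method of SSB recovers 21% of the gap between a random order and the best one, while five random tries recover 63%. SSB points to a many-body obstacle: the effect of one demonstration depends on all the others.

We ask whether a nearly best prompt can be found efficiently despite these interactions. It can, provided that one evaluates prompts much shorter than the prompt being optimized. At accuracy $\varepsilon$, only interactions among $\tilde O(1/\varepsilon)$ demonstrations matter, and prompts of that length measure them.

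| Problem | Evaluations that suffice | Evaluations required |
|---|---|---|
| Select and order, any bounded positional encoding | $N^{\tilde O(1/\varepsilon)}$ | $N^{\Omega(1/\varepsilon)}$ |
| Order, no positional encoding | $2^{\tilde O(1/\varepsilon)}+k\,\mathrm{poly}(1/\varepsilon)$ | $2^{\Omega(1/\varepsilon)}$ |
| Order, evaluating only complete orderings | $k!$ | $2^{\Omega(k)}$ |

Finding the best short prompt is not enough. It may consist of a few exceptional demonstrations, whereas the long prompt must fill all $k$ slots without repetition. We therefore optimize over distributions of short prompts that satisfy this constraint conditionally. The main work is to show that every such distribution can be turned into a long prompt with nearly the same expected loss.

**Contributions.** We give (i) a dimension-free second-order expansion of deep causal softmax attention, which bounds the many-body effect (§4.1); (ii) to our knowledge, the first polynomial-time approximation scheme for selecting and ordering demonstrations, with a certificate covering all orders (§4.2); (iii) a linear-time scheme for position-free models, which include the model of SSB (§4.3); and (iv) matching lower bounds (§5).

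## 2 RELATED WORK

**Choosing demonstrations.** Existing methods use entropy criteria (Lu et al., 2022), learned distributions over permutations (Batorski & Swoboda, 2026), or sensitivity scores (SSB). They do not bound the distance to the optimum. Yu et al. (2026) prove NP-hardness for optimizing a free-form hard prompt. Li & Long (2026) study the overfitting caused by choosing examples, a statistical question complementary to ours.

**Mean-field attention.** Treating a prompt as a measure is standard, and Castin et al. (2024) add a time coordinate to handle masking. Boursier & Boyer (2025) and Chen et al. (2026) compare finite contexts with their infinite limits. Closest to our expansion is the work of Duerinckx et al. (2026). They compute the order-$1/k$ correlations of a causal toy model, including the singular influence of early tokens, and leave general self-attention and rotary encodings open. Bias of order $1/m$ is known for smooth functionals of empirical measures (Chassagneux et al., 2022). The causal mask destroys the uniform smoothness used there. The prefix-sum form of kernelized attention is from Katharopoulos et al. (2020).

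**Dense optimization.** Arora et al. (2002) approximate dense polynomial objectives of fixed degree over assignments in time $k^{O(\log k/\varepsilon^2)}$. We adapt their rounding of fractional matchings. Our program is a Sherali–Adams relaxation in the constrained de Finetti form of Berta et al. (2022). Rounding such relaxations by conditioning is established (Barak et al., 2011; Yoshida & Zhou, 2014), and the general guarantee for assignments uses $O(\log k/\varepsilon^2)$ levels. We prove that $\tilde O(1/\varepsilon)$ levels suffice for transformers, independently of $k$. A rate of $1/m$ is known for polynomials on the simplex (de Klerk et al., 2006), where a small sample is itself feasible. Our conditioning argument instead uses a replacement argument from algorithmic stability (Bousquet & Elisseeff, 2002).

## 3 PRELIMINARIES AND PROBLEM FORMULATION

**Prompts.** There are $k$ slots and a pool of $N\ge k$ demonstrations. As in SSB, each demonstration is one token. A *placement* $u=(i,p)\in\Omega:=[N]\times[k]$ is demonstration $i$ with position identifier $p$. A *prompt* is a finite list of placements, possibly with repetitions. It is sorted by slot, with ties broken by $i$, and followed by a query with identifier $k+1$. A short prompt thus keeps the position identifiers of the slots it samples.

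**Causal attention.** The initial state $h_j^0$ of a token is any function of its placement. All initial states, including the query's, have norm at most $B$. There are at most $L$ layers, each with at most $H$ heads. A head forms $q_j,\kappa_j,v_j$ from $h_j^{l-1}$ using matrices of operator norm at most $B$. These matrices may depend on the token's slot, which covers rotary encodings. The head returns either

$$
o_j=\frac{\sum_{s\le j}e^{\langle q_j,\kappa_s\rangle}v_s}{\sum_{s\le j}e^{\langle q_j,\kappa_s\rangle}}
\qquad\text{or}\qquad
o_j=\frac1j\sum_{s\le j}\langle q_j,\kappa_s\rangle v_s .
$$

The next state is $h_j^l=\Psi_l(h_j^{l-1},o_{j,1},\dots,o_{j,H})$. Each $\Psi_l$ is *$B$-smooth*: it is $C^2$, and $|\Psi_l(0)|$, $\|D\Psi_l\|$ and $\|D^2\Psi_l\|$ are at most $B$. This allows residual connections, GELU networks with bounded weights, and regularized normalization. The model is *position-free* if neither the embeddings nor the matrices depend on slots.

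**Loss.** $F(u_1,\dots,u_n)$ is an average, over validation queries, of a $B$-smooth function of the query's final state. The function may depend on the query's label. An *evaluation* returns $F$ on one prompt.

**Problem.** For an injection $\sigma:[k]\to[N]$, let $F(\sigma)$ be the loss of the prompt $((\sigma(p),p))_{p\le k}$. We want to approach

$$
\mathrm{OPT}:=\min_\sigma F(\sigma).
$$

Pure ordering is the case $N=k$. Write $x_\sigma=\frac1k\sum_p\delta_{(\sigma(p),p)}$. By Birkhoff's theorem, the convex hull of these measures is

$$
\mathcal P=\{\text{probability measures on }\Omega:\ \text{each slot has mass }1/k,\ \text{each demonstration has mass at most }1/k\}.
$$

Constants $C$ depend only on $L,H,B$, and never on $N$, $k$ or the dimension. For $2\le m\le k$, put $\eta_m=C(\log_2m)^C/m$, with $C$ sufficiently large. The notation $\tilde O$ hides such constants and powers of the logarithm of its argument.

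## 4 SHORT-PROMPT FRAMEWORK

### 4.1 Few-Body Reduction

For a probability measure $x$ on $\Omega$, let $U(x)=\mathbb E\,F(w_1,\dots,w_m)$, where the $w_j$ are independent with law $x$.

**Theorem 1 (Few-Body Reduction).** *For every injection $\sigma$,*
$$
|F(\sigma)-U(x_\sigma)|\le\eta_m .
$$

Up to $\eta_m$, the loss is therefore a sum of terms that each involve at most $m$ slots. No distributional assumption is made on the demonstrations.

*Proof sketch (Appendices A and B).* We extend the loss to a functional $\Phi$ of measures and prove

$$
\Phi(y)=\Phi(a)+\text{a linear function of }(y-a)+\text{a remainder controlled by }Q_a(y-a),
$$

where $Q_a$ is a positive semidefinite quadratic form. Under sampling, the linear term has mean zero and $Q_a$ has mean $\tilde O(1/m)$.

### 4.2 Certified Near-Optimal Prompts

**Definition 2 (Short-Prompt Program).** *Let $\mathrm{LP}_m$ be the minimum of $\mathbb E\,F(u_1,\dots,u_m)$ over exchangeable laws of $(u_1,\dots,u_{2m})\in\Omega^{2m}$ for which the conditional law of $u_{2m}$, given $u_1,\dots,u_{2m-1}$, always lies in $\mathcal P$.*

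After multiplying each constraint by the probability of its conditioning event, this is a linear program of size $N^{O(m)}$. The model enters only through losses of $m$-shot prompts.

**Theorem 3 (Main Theorem).** *A randomized algorithm that evaluates only $m$-shot prompts returns, in time $N^{O(m)}$, an injection $\hat\sigma$ with*

$$
\mathrm{LP}_m-\eta_m\ \le\ \mathrm{OPT}\ \le\ \mathbb E\,F(\hat\sigma)\ \le\ \mathrm{LP}_m+\eta_m+\frac{C(\log_2 k)^C}{\sqrt k}.
$$

For $\varepsilon\ge k^{-1/3}$, taking $m=\tilde O(1/\varepsilon)$ gives expected excess loss at most $\varepsilon/3$. (Bounded $k$ is handled by enumeration.) By Markov's inequality, the excess is then at most $\varepsilon$ with probability at least $2/3$. The first inequality is a certificate valid for all selections and orders at once. Applying the theorem to $-F$ finds a nearly worst prompt, and hence also estimates the spread between best and worst.

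*Proof sketch (Appendix B).* Draw $2m$ placements from an optimal law. Let $a$ and $y$ be the empirical measures of the two halves, and let $x\in\mathcal P$ be the conditional mean of $y$ given the first half. Expanded around $a$, the quantities $\Phi(x)$ and $\Phi(y)$ have the same expected linear term. Both remainders are controlled by $\mathbb E\,Q_a(y-a)$. The form $Q_a$ depends on the sample, but it changes little when one placement is replaced. With exchangeability, this gives $\mathbb E\,Q_a(y-a)=\tilde O(1/m)$. Finally we round $x$ to an injection.

### 4.3 Position-Free Models

**Theorem 4 (Linear-Time Ordering).** *Suppose the model is position-free and $N=k$. A randomized algorithm that evaluates only $m$-shot prompts returns an order with*
$$
\mathbb E\,F(\hat\sigma)\le\mathrm{OPT}+\eta_m
$$
*in expected time $2^{O(m\log m)}+k\,\mathrm{poly}(m)$.*

*Proof sketch (Appendix C).* Apply Theorem 3 to a sample of $\mathrm{poly}(m)$ demonstrations. Compress the solution into a small table of short prompts. Give each demonstration in the pool a randomized score by inserting it into these prompts, and sort by score.

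Sorting by a per-example score is thus nearly optimal. This is consistent with the many-body obstacle of SSB, because the shared table carries the information about interactions.

## 5 LOWER BOUNDS

### 5.1 Number and Length of Evaluations

Fix $L=2$, $H=1$ and a sufficiently large absolute constant $B$. An algorithm with access only to evaluations is *$\varepsilon$-successful* on a class of models if, on each of them, it returns $\sigma$ with $F(\sigma)\le\mathrm{OPT}+\varepsilon$ with probability at least $2/3$.

**Theorem 5 (Query Lower Bounds).** *There is $\varepsilon_0>0$ such that the following hold for softmax models and all large $k$. Parts (ii)–(iv) concern position-free models with $N=k$.*

*(i) For $k^{-1/2}\le\varepsilon\le\varepsilon_0$, every $\varepsilon$-successful algorithm needs $N^{\Omega(1/\varepsilon)}$ evaluations.*

*(ii) For $1/k\le\varepsilon\le\varepsilon_0$, every $\varepsilon$-successful algorithm needs $2^{\Omega(1/\varepsilon)}$ evaluations.*

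*(iii) In the same range, every $\varepsilon$-successful algorithm must evaluate prompts of length $\Omega(1/\varepsilon)$.*

*(iv) A $\frac12$-successful algorithm that evaluates only repetition-free prompts of length at least $n$, where $n\le k$, needs at least $\frac12e^{n/64}-1$ evaluations.*

With $n=k$, part (iv) covers random search, local search and every other adaptive method that learns only from the losses of complete orderings.

### 5.2 Running Time with Known Weights

**Theorem 6 (Hardness).** *There are absolute constants $B,c>0$ for which it is NP-hard to find an order with loss at most $\mathrm{OPT}+c/k$, given the weights. This holds for the two-layer, single-head causal linear attention of SSB with a linear loss. Under the randomized Exponential Time Hypothesis (ETH), for no $\delta>0$ can accuracy $\varepsilon$ be reached for all $k$ and $\varepsilon$ in time $k^{O(\varepsilon^{-1+\delta})}$.*

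Both theorems are proved in Appendix D.

**Remark 1 (ReLU Networks).** If the maps $\Psi_l$ and the loss are only Lipschitz, Theorems 1, 3 and 4 hold with each error term replaced by its square root. Theorem 5(i)–(iii) then holds with $\varepsilon^2$ in place of $\varepsilon$ in the ranges and bounds. The optimal exponent for this larger class is therefore $\tilde\Theta(1/\varepsilon^2)$ (Appendix E).

## 6 CONCLUSION

For smooth causal transformers with bounded weights, prompts of length $\tilde\Theta(1/\varepsilon)$ are necessary and sufficient for finding an $\varepsilon$-optimal long prompt. The cost is exponential in that length and polynomial in the number of demonstrations.

The result is asymptotic. Our constants grow at least exponentially with depth and weight norm, so the bounds say nothing numerical at $k=5$. Bounded weights also exclude heads that concentrate on a single token of a very long context. Whether short-prompt search helps on trained language models is an empirical question that we have not tested.

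## REFERENCES

Anonymous. Sequential stability bounds for order-dependent in-context learning. Under review, 2026.

S. Arora, A. Frieze, and H. Kaplan. A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. *Mathematical Programming*, 2002.

B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. *FOCS*, 2011.

P. Batorski and P. Swoboda. PLR: Plackett-Luce for reordering in-context learning examples. arXiv:2603.21373, 2026.

M. Berta, F. Borderi, O. Fawzi, and V. Scholz. Semidefinite programming hierarchies for constrained bilinear optimization. *Mathematical Programming*, 2022.

E. Boursier and C. Boyer. Softmax as linear attention in the large-prompt regime: a measure-based perspective. arXiv:2512.11784, 2025.

O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.

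V. Castin, P. Ablin, and G. Peyré. How smooth is attention? *ICML*, 2024.

J.-F. Chassagneux, L. Szpruch, and A. Tse. Weak quantitative propagation of chaos via differential calculus on the space of measures. *Annals of Applied Probability*, 2022.

S. Chen, Z. Lin, K. Liu, and P. Rigollet. Propagation of chaos in contextual flow maps. arXiv:2605.16747, 2026.

E. de Klerk, M. Laurent, and P. Parrilo. A PTAS for the minimization of polynomials of fixed degree over the simplex. *Theoretical Computer Science*, 2006.

I. Dinur. The PCP theorem by gap amplification. *JACM*, 2007.

M. Duerinckx, B. Geshkovski, and S. Rossi. Kinetic theory for Transformers and the lost-in-the-middle phenomenon. arXiv:2605.09213, 2026.

Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.

O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to learning and approximation. *JACM*, 1998.

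R. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

A. Katharopoulos, A. Vyas, N. Pappas, and F. Fleuret. Transformers are RNNs: Fast autoregressive transformers with linear attention. *ICML*, 2020.

X. Li and J. Long. The price of choosing examples: Context overfitting in adaptive in-context learning. arXiv:2611.21251, 2026.

N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

Y. Lu, M. Bartolo, A. Moore, S. Riedel, and P. Stenetorp. Fantastically ordered prompts and where to find them. *ACL*, 2022.

C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *JCSS*, 1991.

Y. Yoshida and Y. Zhou. Approximation schemes via Sherali-Adams hierarchy for dense constraint satisfaction problems and assignment problems. *ITCS*, 2014.

L. Yu, S. Liu, G. Jin, X. Li, and X.-S. Gao. On the capability and limitation of hard prompt. arXiv:2609.32302, 2026.

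## A SECOND-ORDER EXPANSION OF A CAUSAL TRANSFORMER

We write $\lesssim$ for an inequality up to a factor $C(\log_2m)^C$. Since $|F|\le C$, we may assume that $m$ exceeds any fixed constant. We treat one validation query. The conclusions of Lemmas 8, 11, 12 and 13 are linear in the loss, so they extend to averages over queries.

### A.1 Prefix Summaries

**Lemma 7 (Summary Form).** *There are a Hilbert space $\mathcal H=\bigoplus_{l\le L}\mathcal H_l$, convex sets $\mathcal C_l\subset\mathcal H_l$ of radius at most $C$, and maps $f(u;\cdot)$ and $G$ on the convex set $\mathcal K=\prod_l\big([\frac14,4]\cdot\mathcal C_l\big)$ with these properties.*

*(a) The component $f_l(u;S)$ lies in $\mathcal C_l$ and depends only on $S_{<l}$.*

*(b) The maps $f(u;\cdot)$ and $G$, and their first two derivatives, are bounded by $C$. Both maps are unchanged by positive rescaling of $S$.*

*(c) For a sorted prompt $u_1,\dots,u_n$, define $S^{(j)}=\frac1j\sum_{s\le j}f(u_s;S^{(s)})$, one layer at a time. Then $|F-G(S^{(n)})|\le C/n$.*

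*Proof.* Let $e(q)=\bigoplus_{r\ge0}q^{\otimes r}/\sqrt{r!}$, so that $\langle e(q),e(\kappa)\rangle=e^{\langle q,\kappa\rangle}$. Differentiating this identity bounds $e$ and its first two derivatives on each ball, independently of dimension.

Give a softmax head the feature $e(\kappa)\otimes(v,1)$. Contracting the prefix average of this feature with $e(q)$ gives the numerator and denominator of the head. Give a linear head the feature $(\kappa\otimes v,1)$. Its output is the contraction of the first component with $q$, divided by the last component.

Inductively, let $R\le C$ bound the states entering layer $l$. Let $\mathcal C_l$ be the convex hull of the concatenated head features with $|\kappa|,|v|\le BR$. On $[\frac14,4]\cdot\mathcal C_l$, all denominators are at least $\frac14e^{-B^2R^2}$. The outputs are therefore scale-invariant, and they are bounded together with two derivatives. Applying $\Psi_l$ bounds the next state.

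This expresses the layer-$l$ state of a token as a function of $u$ and $S_{\le l}$. Let $f_l$ be the features of its layer-$(l-1)$ state, and let $G$ be the loss of the query's final state. The chain rule gives (b). The query's summary includes the query itself, so it differs from $S^{(n)}$ by at most $C/n$. This gives (c). ∎

### A.2 The Block Model

Let $b$ be the largest power of two with $b\le m/(64\ln m)$. Then $1/b\lesssim1/m$. The *time* of $u=(i,p)$ is

$$
t_u=\lceil bp/k\rceil/b\in T:=\{1/b,2/b,\dots,1\}.
$$

Placements with equal time form a *block*. A probability measure is *balanced* if all block masses lie in $[\frac1{2b},\frac2b]$, and *regular* if they lie in $[\frac1{4b},\frac4b]$. Every member of $\mathcal P$ is balanced. For regular $a$,

$$
\int \frac{da(u)}{t_u}\le4(1+\ln b)\lesssim1. \tag{1}
$$

For regular $a$, define one layer at a time

$$
S_a(t)=\frac1t\int_{t_u\le t}f_a(u)\,da(u),\qquad f_a(u)=f(u;S_a(t_u)),\qquad \Phi(a)=G(S_a(1)).
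$$

Regularity ensures that $S_a(t)\in\mathcal K$.

**Lemma 8 (Block Approximation).** *If a prompt has a regular empirical measure $a$, then $|F-\Phi(a)|\lesssim1/m$.*

*Proof.* Let $n_t$ count the tokens with time at most $t$, and let $\bar S(t)$ be the average of $f_a$ over them. This is a positive multiple of $S_a(t)$, so $f_a(u)=f(u;\bar S(t_u))$ and $\Phi(a)=G(\bar S(1))$.

We show by induction on $l$ that $|S_l^{(j)}-\bar S_l(t)|\lesssim1/(bt)$ whenever token $j$ has time $t$. Extending the average that defines $S_l^{(j)}$ from $j$ tokens to $n_t$ tokens changes it by at most $C(n_t-j)/n_t\le C/(bt)$. By the induction hypothesis and (1), replacing each $S^{(s)}_{<l}$ in this average by $\bar S_{<l}(t_{u_s})$ changes it by

$$
\lesssim \frac1t\int_{t_u\le t}\frac{da(u)}{bt_u}\lesssim\frac1{bt}.
$$

Now take $j=n$ and use Lemma 7(c), noting that $n\ge b$. ∎

### A.3 Backward Variables and Their Stability

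For regular $a$, define

$$
\lambda_a(t)=\nabla G(S_a(1))+\int_{t_u\ge t}\frac{\xi_a(u)}{t_u}\,da(u),\qquad
\xi_a(u)=Df(u;S_a(t_u))^*\lambda_a(t_u). \tag{2}
$$

Component $l$ of $\xi_a$ involves only components above $l$ of $\lambda_a$, so (2) is solved from the last layer downward. Put

$$
g_a(u)=\langle\lambda_a(t_u),f_a(u)\rangle,\qquad \zeta_a(u)=(f_a(u),\xi_a(u)).
$$

By (1), all of $|\lambda_a|$, $|g_a|$ and $|\zeta_a|$ are $\lesssim1$.

**Lemma 9 (Stability).** *For regular $a,a'$, let $d(t)=\int\max(t,t_w)^{-1}\,d|a-a'|(w)$. Then $|\zeta_a(u)-\zeta_{a'}(u)|\lesssim d(t_u)$.*

*Proof.* We have $\max(t,t_u)\max(t_u,s)\ge t_u\max(t,s)$. With (1), this gives

$$
\int\frac{d(t_u)}{\max(t,t_u)}\,da(u)\lesssim d(t). \tag{3}
$$

The kernels in the definitions of $S_a$ and $\lambda_a$ are $\mathbf 1[t_u\le t]/t$ and $\mathbf 1[t_u\ge t]/t_u$. Both are at most $1/\max(t,t_u)$.

Split component $l$ of $S_a(t)-S_{a'}(t)$ into the change of measure and the change of integrand. The first is at most $Cd(t)$. The second involves only lower layers, and is $\lesssim d(t)$ by induction and (3). Hence $|S_a(t)-S_{a'}(t)|\lesssim d(t)$, which bounds $f_a-f_{a'}$.

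Apply the same split to $\lambda_a-\lambda_{a'}$, inducting downward. The gradient term changes by $\lesssim d(1)\le d(t)$. The change in component $l$ of $\xi$ is controlled by the changes in $S$ and in the higher components of $\lambda$, so it is $\lesssim d(t_u)$. Inequality (3) closes the induction. ∎

### A.4 The Quadratic Remainder

For a Hilbert-valued sequence $Z=(Z_t)_{t\in T}$, write

$$
\|Z\|^2=\frac1b\sum_t|Z_t|^2,\qquad Z^{\le}_r=\frac1r\sum_{t\le r}Z_t,\qquad Z^{\ge}_r=\sum_{t\ge r}\frac{Z_t}t .
$$

Let $\mathcal D$ consist of the pairs $(I,J)$ in which either $I=J$ is a singleton, or $I$ and $J$ are the left and right halves of a dyadic interval of $T$. The rectangles $I\times J$ partition $\{(s,t):s\le t\}$. With $r_I=\max I$, define

$$
\Gamma(Z)=\Big|\sum_tZ_t\Big|^2+\|Z^{\le}\|^2+\|Z^{\ge}\|^2+\sum_{(I,J)\in\mathcal D}\left(\frac1{r_I}\Big|\sum_{s\in I}Z_s\Big|^2+r_I\Big|\sum_{t\in J}\frac{Z_t}t\Big|^2\right).
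$$

Write $\Gamma(Z)=\sum_{s,t}\Gamma_{st}\langle Z_s,Z_t\rangle$, and let $M=\max(s,t)$. The first three terms contribute at most $1/M$, $2/M$ and $1/M$ to $\Gamma_{st}$. Each square in the last sum contributes at most $1/M$, because $\max I=r_I\le\min J$. Only $O(\log b)$ of these squares involve $s$. Thus $0\le\Gamma_{st}\lesssim1/\max(s,t)$.

For a signed measure $\nu$, define

$$
K_a(u,w)=\Gamma_{t_ut_w}\langle\zeta_a(u),\zeta_a(w)\rangle,\qquad Q_a(\nu)=\iint K_a\,d\nu\,d\nu .
$$

The form $Q_a$ is positive semidefinite, since it equals $\Gamma$ applied to the block integrals of $\zeta_a\,d\nu$. Also,

$$
|K_a(u,w)|\lesssim\frac1{\max(t_u,t_w)}. \tag{4}
$$

**Proposition 10 (Expansion).** *For regular $a$ and $y$,*

$$
\Big|\Phi(y)-\Phi(a)-\int g_a\,d(y-a)\Big|\lesssim Q_a(y-a).
$$

*Proof.* Put $\nu=y-a$, $\Delta=S_y-S_a$ and $R=f_y-f_a$. Let $Y_t$ and $X_t$ be the integrals of $f_a\,d\nu$ and $\xi_a\,d\nu$ over block $t$. Then $Q:=Q_a(\nu)=\Gamma(Y)+\Gamma(X)$.

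*Step 1 (size of the perturbation).* By definition,

$$
\Delta(t)=Y^{\le}_t+\frac1t\int_{t_u\le t}R\,dy,\qquad |R_l(u)|\le C|\Delta_{<l}(t_u)|. \tag{5}
$$

Hardy's inequality states that $\sum_j(\frac1j\sum_{i\le j}c_i)^2\le4\sum_jc_j^2$. Since $y$ is regular, it gives $\|\Delta_l\|\le\|Y^{\le}\|+C\|\Delta_{<l}\|$. Induction on $l$, followed by (5) at $t=1$, yields

$$
\|\Delta\|^2+|\Delta(1)|^2\le C\,\Gamma(Y)\le CQ. \tag{6}
$$

Write $\nabla G$ for the gradient at $S_a(1)$. Taylor's theorem on $\mathcal K$ now gives $|\Phi(y)-\Phi(a)-\langle\nabla G,\Delta(1)\rangle|\le CQ$.

*Step 2 (the linear term).* The vector measure $d\mu=f_y\,dy-f_a\,da$ gives mass $t\Delta(t)$ to $\{t_u\le t\}$. Substituting (2) and exchanging the sums,

$$
\int\langle\lambda_a(t_u),d\mu(u)\rangle=\langle\nabla G,\Delta(1)\rangle+\int\langle\xi_a(u),\Delta(t_u)\rangle\,da(u).
$$

On the other hand, $d\mu=f_a\,d\nu+R\,dy$, and $R(u)=Df(u;S_a(t_u))\Delta(t_u)+O(|\Delta(t_u)|^2)$. So the left side equals $\int g_a\,d\nu+\int\langle\xi_a(u),\Delta(t_u)\rangle\,dy(u)$, up to an error $\lesssim\|\Delta\|^2$. Subtracting,

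$$
\Big|\langle\nabla G,\Delta(1)\rangle-\int g_a\,d\nu-\sum_t\langle X_t,\Delta(t)\rangle\Big|\lesssim Q.
$$

*Step 3 (the cross term).* By (5) and the dyadic partition,

$$
\sum_t\langle X_t,\Delta(t)\rangle=\sum_{(I,J)\in\mathcal D}\Big\langle\sum_{t\in J}\frac{X_t}t,\sum_{s\in I}Y_s\Big\rangle+\int\langle X^{\ge}_{t_u},R(u)\rangle\,dy(u).
$$

The first sum is at most $Q$ in absolute value, by $2|\langle\alpha,\beta\rangle|\le r_I|\alpha|^2+|\beta|^2/r_I$. The integral is at most $C\|X^{\ge}\|\,\|\Delta\|\le CQ$ in absolute value. ∎

## B PROOFS OF THEOREMS 1 AND 3

**Lemma 11 (Independent Placements).** *Let $w_1,\dots,w_n$ be independent, with $n\ge m$, and suppose that the average $x$ of their laws is balanced. Their empirical measure $y$ is irregular with probability at most $m^{-3}$, and*
$$
|\mathbb E\,F(w_1,\dots,w_n)-\Phi(x)|\lesssim1/m .
$$

*Proof.* Each block count has mean at least $m/(2b)$. By Chernoff's bound, it is within a factor two of its mean except with probability $2e^{-m/(16b)}\le2m^{-4}$. A union bound proves the first claim.

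We have $\mathbb Ey=x$. Independence, (4) and (1) give

$$
\mathbb E\,Q_x(y-x)\le\frac1n\int K_x(u,u)\,dx(u)\lesssim\frac1n .
$$

When $y$ is regular, apply Lemma 8 and Proposition 10 with base point $x$. The remaining event contributes $\lesssim m^{-3}$, because $F$, $\Phi(x)$ and $g_x$ are all $\lesssim1$ in absolute value. ∎

*Proof of Theorem 1.* By Lemmas 8 and 11, both $F(\sigma)$ and $U(x_\sigma)$ differ from $\Phi(x_\sigma)$ by $\lesssim1/m$. ∎

**Lemma 12 (Conditioning).** *Let $(u_1,\dots,u_m,w_1,\dots,w_m)$ have any law feasible in Definition 2. Let $x$ be the conditional law of $w_1$ given $\mathbf u=(u_1,\dots,u_m)$. Then $x\in\mathcal P$, and*
$$
|\mathbb E\,\Phi(x)-\mathbb E\,F(w_1,\dots,w_m)|\lesssim1/m .
$$

*Proof.* By exchangeability and convexity of $\mathcal P$, the conditional law of one placement given any set of the others lies in $\mathcal P$. In particular $x\in\mathcal P$, and the $2m$ slots are independent and uniform.

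Let $a$ and $y$ be the empirical measures of the two halves. Regularity depends only on slots, so by Lemma 11 each is irregular with probability at most $m^{-3}$. Set $K_a=0$ when $a$ is irregular. We first prove

$$
\mathbb E\,Q_a(y-a)\lesssim1/m. \tag{7}
$$

Let $\nu_i=\delta_{w_i}-\delta_{u_i}$ and $s_i=\min(t_{u_i},t_{w_i})$. The $s_i$ are independent, and $\mathbb E\,s_i^{-1}\lesssim1$ by (1). Extending $K_a$ bilinearly,

$$
Q_a(y-a)=\frac1{m^2}\sum_{i,j}K_a(\nu_i,\nu_j).
$$

By (4), each of the $m$ diagonal terms has expectation $\lesssim1$.

Now let $i\ne j$. Swapping $u_i$ with $w_i$ preserves the joint law. It negates $\nu_i$, fixes $\nu_j$, and replaces $a$ by $a'=a+\nu_i/m$. Therefore

$$
\mathbb E\,K_a(\nu_i,\nu_j)=\tfrac12\,\mathbb E\,(K_a-K_{a'})(\nu_i,\nu_j).
$$

If $a$ and $a'$ are regular, Lemma 9 gives $\sup|\zeta_a-\zeta_{a'}|\lesssim1/(ms_i)$. The four relevant entries of $\Gamma$ are $\lesssim1/s_j$. The integrand is then $\lesssim1/(ms_is_j)$ in absolute value, and this has expectation $\lesssim1/m$. The other case has probability at most $2m^{-3}$, and there the integrand is $\lesssim b\le m$. This proves (7).

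Next, $\mathbb E[y\mid\mathbf u]=x$, and $a$ is determined by $\mathbf u$. For regular $a$, linearity and Jensen's inequality give

$$
\int g_a\,d(x-a)=\mathbb E\Big[\int g_a\,d(y-a)\,\Big|\,\mathbf u\Big],\qquad
Q_a(x-a)\le\mathbb E[Q_a(y-a)\mid\mathbf u].
$$

Replace $F(w_1,\dots,w_m)$ by $\Phi(y)$ using Lemma 8. Expand $\Phi(x)$ and $\Phi(y)$ around $a$ by Proposition 10. The constant and linear terms cancel in expectation, and (7) bounds both remainders. The event that $a$ or $y$ is irregular contributes $\lesssim m^{-3}$, as in Lemma 11. ∎

The next lemma adapts the merging procedure of Arora et al. (2002).

**Lemma 13 (Rounding).** *Given $x\in\mathcal P$, one can draw an injection $\hat\sigma$ in polynomial time, without evaluating the model, such that*
$$
|\mathbb E\,F(\hat\sigma)-\Phi(x)|\lesssim\frac1m+\frac{\log^2k}{\sqrt k}.
$$

*Proof.* Let $\ell=\lceil\sqrt k\rceil$. We first describe how to merge two injections $\sigma$ and $\sigma'$.

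Draw an arc $p\to p'$ between slots when $\sigma'(p)=\sigma(p')$. The components are paths and cycles, and different components use disjoint sets of demonstrations. Cut each component with more than $\ell$ slots into as few consecutive pieces of at most $\ell$ slots as possible. On each such piece $p_1\to\dots\to p_r$, reset $\sigma'(p_r)$ to $\sigma(p_1)$. Each uncut component also counts as a piece.

The resulting map $\sigma''$ differs from $\sigma'$ in at most $2k/\ell$ slots. Under $\sigma$ and $\sigma''$, different pieces use disjoint sets of demonstrations. Choosing $\sigma$ or $\sigma''$ on each piece by an independent fair coin therefore gives an injection $\tau$, with

$$
\nu:=x_\tau-\tfrac12(x_\sigma+x_{\sigma'})=\nu_0+\sum_{\text{pieces }A}\pm\nu_A .
$$

Here $\nu_0=\frac12(x_{\sigma''}-x_{\sigma'})$, and $\nu_A$ is $\frac12(x_\sigma-x_{\sigma''})$ restricted to the slots of $A$. We have $|\nu_0|(\Omega)\le2/\ell$ and $|\nu_A|(\Omega)\le\ell/k$. Both $|\nu_0|$ and $\sum_A|\nu_A|$ give each slot mass at most $1/k$.

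By (4), every signed measure $\omega$ satisfies $Q_x(\omega)\lesssim|\omega|(\Omega)\int t_u^{-1}\,d|\omega|(u)$. Using (1) and the independence of the signs,

$$
\mathbb E\,Q_x(\nu)\lesssim\frac1\ell+\frac\ell k\lesssim k^{-1/2},\qquad
\Big|\mathbb E\int g_x\,d\nu\Big|\lesssim k^{-1/2}. \tag{8}
$$

Now decompose $x$ into a convex combination of injections, and draw $J$ of them independently, where $J\in[\sqrt k,2\sqrt k)$ is a power of two. Their average measure minus $x$ satisfies (8), by the variance calculation in Lemma 11. Merge them in pairs for $\log_2J$ rounds to obtain $\hat\sigma$. By convexity of $Q_x$, the change in the average measure during each round also satisfies (8).

The triangle inequality for $(\mathbb E\,Q_x)^{1/2}$ gives $\mathbb E\,Q_x(x_{\hat\sigma}-x)\lesssim k^{-1/2}\log^2k$. The expected linear term is $\lesssim k^{-1/2}\log k$ in absolute value. Proposition 10 and Lemma 8 finish the proof. ∎

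*Proof of Theorem 3.* For every $\sigma$, the product law $x_\sigma^{\otimes2m}$ is feasible and has objective $U(x_\sigma)$. Theorem 1 gives $\mathrm{LP}_m\le\mathrm{OPT}+\eta_m$.

The algorithm evaluates all $m$-shot prompts and solves the program. Rounding the costs to multiples of $1/m$ changes each objective value by at most $1/m$, so bit complexity is not an issue. It then draws $u_1,\dots,u_m$ from the solution, computes the conditional law $x$, and rounds $x$. Lemmas 12 and 13 give the bound on $\mathbb E\,F(\hat\sigma)$. ∎

## C PROOF OF THEOREM 4

Solving a sample and extending the solution follows Goldreich et al. (1998). Our extension combines multiplicative weights (Freund & Schapire, 1997) with sample compression (Littlestone & Warmuth, 1986). Rescale the loss so that $|F|\le1$, and set $\delta=m^{-2}$ and $n=bm^{17}$.

*Step 1 (order a sample).* Draw $i_1,\dots,i_n$ independently and uniformly from the pool. Giving each its slot in an optimal order $\sigma^*$ produces an independent sample from $x_{\sigma^*}$. By Lemmas 8 and 11, the best order of the sample therefore has expected loss at most $\mathrm{OPT}+\tilde O(1/m)$.

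In a position-free model, slots only determine the order. From now on we use $n$ slots, and apply Lemmas 8 and 11 to placements in $[k]\times[n]$. Those lemmas do not involve the size of the pool.

Run Theorem 3 on the sample, treating its entries as $n$ distinct demonstrations. Let $x_0$ be the measure of the resulting order. Each of its blocks has mass exactly $1/b$. By Theorems 1 and 3,

$$
\mathbb E\,U(x_0)\le\mathrm{OPT}+\tilde O(1/m). \tag{9}
$$

*Step 2 (compress the order into a rule).* A *test* is a function on $[k]\times[n]$ of one of two kinds. It is either $F(\cdot,u_2,\dots,u_m)$, with the demonstrations of $u_2,\dots,u_m$ taken from the sample, or plus or minus the indicator of a block. There are at most $2n^{2m}$ tests. A *rule* is a map $r:[k]\to[n]$. Its payoff against a test $\gamma$ is

$$
\frac1n\sum_j\gamma(i_j,r(i_j))-\int\gamma\,dx_0\ \in[-2,2].
$$

Take any distribution over tests. By Hoeffding's inequality, the average $\bar\gamma$ of $T_1=O(\delta^{-2}\log n)$ sampled tests is, with probability at least $1/2$, within $\delta$ of its mean at all $n^2$ pairs $(i_j,p)$. Redraw until this holds. Define $r(i)$ as the least minimizer of $\bar\gamma(i,\cdot)$. This rule has nonpositive payoff against $\bar\gamma$, because $x_0$ also assigns one slot to each $i_j$. Its expected payoff against the distribution is thus at most $2\delta$.

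Run multiplicative weights over the tests, answering each distribution with such a rule. After $T_2$ rounds, the average regret is $O(\sqrt{m\log n/T_2})$. Hence for some $T_2=O(m\delta^{-2}\log n)$, the uniform mixture $\rho$ of the rules has payoff at most $3\delta$ against every test.

Let $x_1$ be the law of $(i,r(i))$, with $r\sim\rho$ and $i$ uniform in the sample. Replace the $m$ arguments of $F$ one at a time. Each difference is an average of payoffs, so

$$
U(x_1)\le U(x_0)+3m\delta. \tag{10}
$$

The indicator tests show that the block masses of $x_1$ are within $3\delta$ of $1/b$.

*Step 3 (pass to the pool).* Define $x_2$ like $x_1$, but with $i$ uniform in the pool. The mixture $\rho$ is described by $T_1T_2$ tests, which name at most $c=mT_1T_2=O(m^{10}\log^2n)$ indices of the sample. There are $e^{O(c\log n)}$ possible descriptions.

Fix a description and condition on the entries it names. This fixes $\rho$ and $x_2$. In the definition of $x_1$, replace the named entries by fresh independent ones, keeping $\rho$ fixed. This changes $U(x_1)$ by at most $2mc/n$.

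The result is a function of $n$ independent uniform demonstrations with bounded differences $2m/n$. Its mean is within $m^2/n$ of $U(x_2)$, since $m$ random sample indices contain a repetition with probability at most $m^2/(2n)$. By McDiarmid's inequality, it deviates from its mean by more than $\delta$ with probability at most $2e^{-n/(2m^6)}$. The same bounds hold for each block mass.

Since $n\ge m^{17}$, we may take a union bound over descriptions and blocks. With probability at least $1-1/m$,

$$
|U(x_2)-U(x_1)|\le2\delta, \tag{11}
$$

and the block masses of $x_2$ are within $5\delta$ of $1/b$. In particular, $x_2$ is then balanced.

*Step 4 (sort).* Independently for each $i\in[k]$, draw $r\sim\rho$ and give $i$ the score $r(i)$. Sort by score. These $k\ge m$ placements are independent and have average law $x_2$. On the event of Step 3, Lemma 11 shows that both their expected loss and $U(x_2)$ are within $\tilde O(1/m)$ of $\Phi(x_2)$. The complementary event contributes $O(1/m)$. Combining this with (9)–(11) proves the loss bound.

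Steps 1 and 2 take expected time $n^{O(m)}=2^{O(m\log m)}$. Each score costs at most $nT_1=\mathrm{poly}(m)$ evaluations, and the scores can be bucket-sorted. ∎

## D PROOFS OF THE LOWER BOUNDS

### D.1 Proof of Theorem 5

In all constructions the attention logits and the query's initial state are zero, and the value matrices are identities. The loss is the final scalar state of the query.

**A hidden well.** Let $D=\lfloor1/(600\varepsilon)\rfloor$ and $r=1/(24\sqrt D)$, so that $r^2>\varepsilon$. Fix a smooth $\psi:\mathbb R\to[0,1]$ with $\psi(0)=1$ that vanishes on $[1,\infty)$. Let $o$ be the last attention output of the query.

Suppose that a set $\Theta$ of injections produces outputs $c_\theta$ at pairwise distance more than $2r$. For a hidden $\theta\in\Theta$, take the last map to be

$$
\Psi(h,o)=-r^2\,\psi(|o-c_\theta|^2/r^2).
$$

Its first two derivatives are bounded by absolute constants, and $\mathrm{OPT}=-r^2$. Each prompt has nonzero loss for at most one $\theta$.

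Choose $\theta$ uniformly, fix the coins of an algorithm making $q$ evaluations, and consider the run in which all answers are zero. Its evaluations and output meet at most $q+1$ wells. For every other $\theta$, this is the actual run, and it fails. So success requires $q+1\ge\frac23|\Theta|$.

**Part (i).** Use one layer. Form $D$ groups of $M=\lfloor N/D\rfloor$ demonstrations and $D$ groups of $s=\lfloor k/D\rfloor$ slots. Embed the $i$-th demonstration of group $g$, placed in the $p$-th slot of group $g$, as the basis vector $e_{(g,\,i-p\bmod M)}$. Embed all other placements as zero.

For $\theta\in\mathbb Z_M^D$, put demonstration $p+\theta_g$ in slot $p$ within each group $g$. Fill the leftover slots with unused demonstrations. This gives

$$
c_\theta=\frac s{k+1}\sum_ge_{(g,\theta_g)},\qquad \frac s{k+1}\ge\frac1{2D}.
$$

A Hamming ball of radius $D/4$ has at most $2^DM^{D/4}$ points, and $M\ge\max(16,\sqrt N)$. A greedy choice therefore gives a code $\Theta$ of distance at least $D/4$ and size at least $M^{D/2}\ge N^{D/4}$. Its centres are at least $1/\sqrt{8D}>2r$ apart.

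**Parts (ii) and (iii).** Use two position-free layers, the first with $\Psi_1(h,o)=o$. On a prompt with embeddings $\phi_1,\dots,\phi_n$,

$$
o=\sum_{j\le n}\omega_j\phi_j,\qquad \omega_j=\frac1{n+1}\sum_{t=j}^{n+1}\frac1t. \tag{12}
$$

Let $s=\lfloor k/(4D)\rfloor$. For each $g\in[D]$, take $s$ demonstrations with embedding $e_g$ and $s$ with embedding $-e_g$. All others have embedding zero. Reserve for each $g$ a set of $s$ slots in the first quarter and a set of $s$ slots in the second half. A vector $\theta\in\{\pm1\}^D$ specifies, for each $g$, which sign takes the early slots.

For $n=k$, every early weight exceeds every late weight by at least $\ln2/(k+1)$. Thus $c_\theta=\sum_g\theta_g\alpha_ge_g$, with $\alpha_g\ge\ln2/(8D)$. By Hoeffding's inequality and a greedy choice, there is a binary code of distance at least $D/4$ and size at least $e^{D/8}$. Its centres are at least $\ln2/(8\sqrt D)>2r$ apart. This proves (ii).

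A prompt of length at most $D/2$ leaves at least $D/2$ coordinates of $o$ equal to zero. Its distance from every centre is then at least $\frac{\ln2}{8D}\sqrt{D/2}>r$. All such prompts have loss zero for every $\theta$, which proves (iii).

**Part (iv).** Use (12) in dimension one, with independent uniform signs as the embeddings. Take the last map to be $-\chi(o)$, where $\chi:\mathbb R\to[0,1]$ is smooth, vanishes on $(-\infty,\frac14]$, and equals $1$ on $[\frac12,\infty)$.

If the positive demonstrations come first, then $o$ converges in probability, as $k\to\infty$, to

$$
\int_0^1\min\Big(1,\frac{1-t}t\Big)\,dt=\ln2>\tfrac12 .
$$

So $\mathrm{OPT}=-1$ with probability $1-o(1)$. For a fixed repetition-free prompt of length $n$,

$$
\sum_j\omega_j^2\le\frac1{(n+1)^2}\sum_{t,t'\le n+1}\frac1{\max(t,t')}\le\frac2{n+1}.
$$

By Hoeffding's inequality, its loss is nonzero with probability at most $e^{-n/64}$. The same bound holds for longer prompts. Comparison with the all-zero run shows that $q$ evaluations succeed with probability at most $(q+1)e^{-n/64}+o(1)$. ∎

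### D.2 Proof of Theorem 6

For a loopless digraph, let $\mathrm{fas}$ be the least number of backward arcs in an order of its vertices. We use the following known fact. There are constants $d_0,\gamma>0$ such that finding an order with at most $\mathrm{fas}+\gamma n$ backward arcs, in $n$-vertex digraphs of in- and out-degree at most $d_0$, is NP-hard. Under randomized ETH, it cannot be done in time $2^{n^{1-\delta}}$ for any $\delta>0$. This follows from the quasi-linear PCP of Dinur (2007), the linear-size gap reduction to bounded-degree vertex cover (Papadimitriou & Yannakakis, 1991), and the optimum-preserving reduction to feedback arc set (Karp, 1972).

Let $A$ be the adjacency matrix, so that $\|A\|\le d_0$. Fix an integer $M\ge1+2d_0/\gamma$, and put $k=Mn$. States lie in $\mathbb R^n\oplus\mathbb R^3$. Vertex $v$ is the demonstration $(e_v,1,0,0)$. The other $k-n$ demonstrations and the query are $(0,1,0,0)$.

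Both layers use linear attention with a residual connection. In the first, vertex $v$ gives vertex $v'$ the score $A_{vv'}$, and the value matrix copies the constant coordinate to the next one. In the second, all scores equal $1$, and the value matrix copies that coordinate to the last one. The loss is the last coordinate of the query:

$$
F(\sigma)=\frac1{k+1}\sum_{t\le k}\frac1t\,\#\{s<t:\ \sigma(t)\to\sigma(s)\text{ is an arc}\}.
$$

Since $1/t\ge1/k$, every order has at most $k(k+1)F(\sigma)$ backward arcs. Placing the vertices last, in an optimal order, shows that

$$
k(k+1)\,\mathrm{OPT}\le\frac M{M-1}\,\mathrm{fas}\le\mathrm{fas}+\frac{\gamma n}2 .
$$

Set $\varepsilon=\gamma/(4Mk)$. An order with loss at most $\mathrm{OPT}+\varepsilon$ then has at most $\mathrm{fas}+\gamma n$ backward arcs. Both claims follow, because $1/\varepsilon=\Theta(k)=\Theta(n)$. ∎

## E PROOF OF REMARK 1

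Suppose the maps $\Psi_l$ and the loss are $B$-Lipschitz and bounded by $B$ at the origin. Then $f$ and $G$ in Lemma 7 are bounded and Lipschitz. Lemma 8, the forward half of Lemma 9, and inequality (6) use nothing more.

Set $\xi_a=0$ and $g_a=0$. By (6), Proposition 10 is replaced by

$$
|\Phi(y)-\Phi(a)|\le C\,Q_a(y-a)^{1/2}.
$$

The bounds on $\mathbb E\,Q$ in Lemmas 11–13 are unchanged. Cauchy–Schwarz then gives those lemmas with square roots of their error terms, and Theorems 1, 3 and 4 follow as before.

For the lower bounds, take $D=\lfloor1/(600\varepsilon^2)\rfloor$ and replace the smooth well by the Lipschitz well $-\max(0,\,r-|o-c_\theta|)$. Its depth is $r>\varepsilon$, and the arguments for parts (i)–(iii) apply unchanged. ∎
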